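\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{Exact Headway Limits for Vehicle Platoons under Fleet-Synchronous Gain Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far synchronous gain switching can reduce the time headway $h$ of a predecessor-following platoon. The vehicles are identical third-order systems without delay or saturation. They share an exact clock and use memoryless linear feedback with gains of either sign. For a constant lag $\tau$ and feedback of spacing error and relative velocity, constant gains give $\mathcal L_2$ string stability only if $h\ge2\tau$. We show that time-varying gains split this threshold into three. Non-amplification across each link still requires $h\ge2\tau$. An acceleration gain bounded uniformly in the platoon length is achievable if and only if $h>0$. A uniformly bounded velocity gain is achievable for every $h\ge0$. At $h=0$, periodically reversing the sign of a small spacing gain suffices, and a sinusoidal schedule brings the velocity gain arbitrarily close to one for all lengths at once. The acceleration gain of these zero-headway designs is linear in the length, which is the optimal order. The lower bounds extend to arbitrary common powertrain switching with acceleration feedback, and the existence results extend to known periodic powertrain switching.
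\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{ime} headway is the usual price of string stability, and it is paid in road capacity. A vehicle with powertrain lag $\tau$ and constant gains on spacing error and relative velocity needs $h\ge2\tau$ \cite{Rajamani}. A gain $k_3$ on the communicated relative acceleration lowers the requirement to $2\tau/(1+2k_3)$, which is the bound of \cite{Darbha} in the present parametrization. At $h=0$, identical linear time-invariant predecessor followers with only relative measurements amplify some disturbance exponentially along the string \cite{Seiler}. Related obstructions hold for limited communication ranges \cite{Middleton}.

Eslami and Yu \cite{EY} recently studied platoons under false data injection in which the lag and the gains switch synchronously across the fleet. Their Theorem~3 certifies link-wise non-amplification of acceleration through common quadratic storage functions. Their certificate makes every frozen mode string stable, so it inherits the constant-gain headway bound of the worst mode. They also observe that every stable frozen mode fails at $h=0$. Their model therefore raises a question that their analysis does not reach. Can the common switching signal be used to obtain headways that no frozen mode allows?

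The closest results beyond this setting do not answer it. Farnam and Sarlette \cite{FS} exclude several forms of string stability for homogeneous discrete-time controllers with relative measurements, including time-varying ones, but their counterexample disturbs the whole chain. The serial consensus of Hansson and Tegling \cite{HT23,HT25} gives length-independent transient bounds at constant spacing, but it uses two-hop information. Periodic gains are a classical means of stabilizing a single loop \cite{Meerkov,Brockett}. A platoon needs more, namely one schedule that bounds all powers of the link operator.

The contributions of this paper are as follows.
\begin{enumerate}
\item For arbitrary bounded time-varying gains that stabilize the link, non-amplification in the sense of \cite{EY} forces the time average of $h(1+2k_3)/\tau$ to be at least two. The bound is attained when $\tau$ and $k_3>-1/2$ are constant.
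\item For every $h>0$ and every periodic lag schedule, finitely many periodically switched gains with $k_3=0$ bound the velocity and acceleration gains in every $\mathcal L_p$, uniformly in the length.
\item For $h=0$ and every periodic lag schedule, explicit small periodic gains bound the velocity gain uniformly in the length. The $\mathcal L_2$ bound can be any number above one. The acceleration gain grows linearly, and no stabilizing bounded schedule has a smaller order of growth.
\end{enumerate}
Table~\ref{tab:main} collects the resulting thresholds. The second contribution uses Lie saturation \cite{JK} and the generation of polynomials by brackets from ensemble control \cite{LK}. The third uses vibrational control \cite{Meerkov} to reproduce the two-wave structure of serial consensus from one-hop measurements.

\begin{table}[t]
\centering
\caption{Exact feasible headways for constant $\tau$ and $k_3=0$}
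\label{tab:main}
\begin{tabular}{lcc}
\hline
$\mathcal L_2$ requirement & Constant gains & Varying gains\\
\hline
Link gain at most one & $h\ge2\tau$ & $h\ge2\tau$\\
Uniform acceleration gain & $h\ge2\tau$ & $h>0$\\
Uniform velocity gain & $h\ge2\tau$ & $h\ge0$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:form} states the model. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:stab} gives the constructions. Section~\ref{sec:ex} treats the numerical setting of \cite{EY} and the limitations, and Section~\ref{sec:concl} concludes.

\emph{Notation:} $\norm{\cdot}$ is the Euclidean or induced norm. The $\mathcal L_p$ norms on $[0,\infty)$ and $[0,T]$ are $\norm{\cdot}_p$ and $\norm{\cdot}_{p,T}$. The mean of a periodic function is $\avg{\cdot}$. The standard basis of $\R^3$ is $e_1,e_2,e_3$, and $E_{ij}=e_ie_j\T$. The constant $C$ may change between occurrences and never depends on the vehicle index or the platoon length.

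\section{Problem Formulation}\label{sec:form}

\subsection{Switched Vehicle Dynamics}
Let $s_i,v_i,a_i$ be the deviations of position, velocity and acceleration from steady cruising. Vehicle $0$ is the leader, whose motion is an external input. The followers $i=1,\ldots,N$ obey
\begin{equation}\label{eq:model}
\begin{aligned}
&\dot s_i=v_i,\qquad \dot v_i=a_i,\qquad \tau(t)\dot a_i=-a_i+u_i+f_i,\\
&u_i=k_1(t)\zeta_i+k_2(t)\Delta v_i+k_3(t)(a_{i-1}-a_i).
\end{aligned}
\end{equation}
Here $g_i=s_{i-1}-s_i$, $\zeta_i=g_i-hv_i$, $\Delta v_i=v_{i-1}-v_i$ and $h\ge0$. This is the predecessor chain of \cite{EY}, where $f_i=[k_1,k_2,k_3]r_i$ and $r_i$ is the attack-estimation error. When $k_3=0$, the controller needs only on-board range, range-rate and speed measurements and the clock.

\begin{assumption}\label{as:bounded}
The functions $\tau>0$, $1/\tau$, $k_1$, $k_2$ and $k_3$ are measurable, bounded, common to all followers and independent of $N$.
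\end{assumption}

Assumption~\ref{as:bounded} holds throughout. The constructions also use the following one.

\begin{assumption}\label{as:periodic}
The powertrain runs through a known finite cycle of modes with period $T_0$, and $\tau$ is constant in each mode. Different modes may have equal lags.
\end{assumption}

\subsection{String Stability}
We use two realizations of \eqref{eq:model} of the form
\begin{equation}\label{eq:chain}
\dot y_i=F(t)y_i+b(t)w_{i-1}+e_3f_i/\tau,\qquad w_i=c\T y_i.
\end{equation}
The \emph{acceleration form} has $y_i=(\zeta_i,\Delta v_i,a_i)$ and $w_i=a_i$. The \emph{velocity form}, used only when $k_3=0$, has $y_i=(g_i,v_i,a_i)$ and $w_i=v_i$. The link is \emph{stable} if $\dot y=F(t)y$ is uniformly exponentially stable. This does not depend on the form, since the two matrices $F$ are related by a constant similarity.

Let $\Gamma^a_p(N)$ and $\Gamma^v_p(N)$ be the largest, over $1\le i\le N$, of the induced $\mathcal L_p$ norms of $a_0\mapsto a_i$ and $v_0\mapsto v_i$, with zero initial states and $f_j=0$. By causality the same bounds hold on finite horizons. Definition~2 of \cite{EY} requires $\Gamma^a_2(1)\le1$ for each admissible switching signal. We compare it with the following property.

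\begin{definition}\label{def:uniform}
A form is \emph{uniformly string stable} if the link is stable and, for some $C$, all $i$ and all $p\in[1,\infty]$,
\begin{equation}\label{eq:uniform}
\norm{y_i}_p\le C\Big(\norm{w_0}_p+\sum_{j=1}^i\norm{f_j}_p\Big)
\end{equation}
for zero initial states, while $\norm{y_i}_\infty\le C\max_{j\le i}\norm{y_j(0)}$ for zero inputs.
\end{definition}

Inequality \eqref{eq:uniform} parallels the attack-propagation bound of \cite{EY}. It allows a constant $C$, but it also covers peaks and spacing errors.

\section{Lower Bounds}\label{sec:lower}

The first theorem shows that varying $k_1$ and $k_2$ cannot improve the classical threshold for link-wise non-amplification. It assumes neither periodicity, nor stable frozen modes, nor a quadratic certificate.

\begin{theorem}\label{thm:unit}
Suppose the link is stable, and either $\Gamma^a_2(1)\le1$, or $k_3=0$ and $\Gamma^v_2(1)\le1$. Then
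\begin{equation}\label{eq:barrier}
h\,\liminf_{T\to\infty}\frac1T\int_0^T\frac{1+2k_3(t)}{\tau(t)}\,dt\ge2.
\end{equation}
Conversely, if $\tau$ and $k_3$ are constant and satisfy \eqref{eq:barrier}, some constant $k_1,k_2$ give a stable link of gain one.
\end{theorem}

\begin{IEEEproof}
Write $w=w_0$, $o=w_1$ and $e=w-o$. Let $g=\Delta v_1$ in the acceleration form and $g=g_1$ in the velocity form, so that $\dot g=e$. Put $d=g-ho$. Then $d=\dot\zeta_1$ in the first form and $d=\zeta_1$ in the second.

\emph{Step 1: stored energy.} Take any input on $[0,T]$ and continue it by $w=\ell\exp(-\vartheta(t-T))$, where $\ell\in\R$ and $0<\vartheta<1$. The state is bounded uniformly in $\vartheta$. Use $w^2-o^2\le2w\dot g$, integrate by parts, and substitute $g=hw-h\dot g+d$. This gives
\[
\int_T^\infty\!(w^2-o^2)\le-2\ell g(T)+h\ell^2-2\int_T^\infty\!\dot w\,(d-h\dot g).
\]
We claim that the last integral is $O(\vartheta)$. For bounded $\psi$, integration by parts gives $|\int_T^\infty\dot w\dot\psi|\le2\vartheta|\ell|\sup|\psi|$. This handles $\dot g$, and also $d$ in the acceleration form. In the velocity form, $(g-hw,v_1-w,a_1)$ solves $\dot y=Fy-(h,1,0)\T\dot w$. Hence $|d|\le C(\exp(-\lambda(t-T))+\vartheta)$ for some $\lambda>0$, and the claim follows.

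The total supply $\int_0^\infty(w^2-o^2)$ is nonnegative. Letting $\vartheta\to0$ yields
\[
\int_0^T(w^2-o^2)\ge2\ell g(T)-h\ell^2\qquad\text{for all }\ell\in\R.
\]
If $h=0$, this forces $g\equiv0$, so $o=w$ for every input. That is impossible for a step, because $o$ is continuous and $o(0)=0$. Thus $h>0$. Choose $\ell=g(T)/h$ and use
\[
w^2-o^2=\tfrac{\mathrm d}{\mathrm dt}(g^2/h)+(e-d/h)^2-(d/h)^2.
\]
Every trajectory from rest therefore satisfies
\begin{equation}\label{eq:inner}
\norm{d/h}_{2,T}\le\norm{e-d/h}_{2,T}.
\end{equation}

\emph{Step 2: an adversarial predecessor.} Let $\Phi$ be the transition matrix of $F$, and let $\mathcal R(t)$ be the subspace reachable from rest at time $t$. Since $\Phi(t,s)\mathcal R(s)\subset\mathcal R(t)$, its dimension is nondecreasing and equals some $r$ for all $t\ge t_0$. Fix $\theta\in(1/2,1)$. After $t_0$, generate the input by the feedback
\[
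w=o+2\theta d/h,
\]
and call the resulting transition matrix $\Phi_c$.

For a trajectory through a point of $\mathcal R(t_0)$, \eqref{eq:inner} gives
\[
\norm{d}_{2,T}^2\le C+(2\theta-1)^2\norm{d}_{2,T}^2.
\]
So $d,e\in\mathcal L_2$ and $g(t)=O(\sqrt t)$. From $w=e+(g-d)/h$ we get $\norm w_{2,T}=O(T)$. Link stability then shows that the state is $O(t)$.

\emph{Step 3: phase volume.} Choose a basis $\xi_1,\xi_2,\xi_3$ whose first $r$ vectors span $\mathcal R(t_0)$. The vectors $\Phi_c(t,t_0)\xi_j$, $j\le r$, span $\mathcal R(t)$ and are $O(t)$. For $j>r$, variation of constants shows that $\Phi_c(t,t_0)\xi_j$ differs from the bounded vector $\Phi(t,t_0)\xi_j$ by an element of $\mathcal R(t)$. Column operations give $\det\Phi_c(t,t_0)=O(t^3)$.

In both forms the closed-loop matrix has trace
\[
2\theta/h-(1+2\theta k_3)/\tau,
\]
which contains neither $k_1$ nor $k_2$. By Liouville's formula, the upper time average of this trace is at most zero. Letting $\theta\to1$ proves \eqref{eq:barrier}.

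For the converse, take $k_2=1/h$ and any $k_1>0$. The link transfer function is
\[
H(s)=\frac{k_3s^2+k_2s+k_1}{\tau s^3+(1+k_3)s^2+(k_2+k_1h)s+k_1}.
\]
Its denominator is Hurwitz because $(1+k_3)h>\tau$. At $s=\ii\omega$, the squared modulus of the denominator exceeds that of the numerator by
\[
\omega^2\big[(\tau\omega^2-k_1h)^2+(1+2k_3-2\tau/h)\omega^2\big]\ge0.
\]
Finally, $H(0)=1$.
\end{IEEEproof}

The second bound concerns zero headway. Like the argument of \cite{FS}, it rests on the finite speed at which a disturbance travels.

\begin{theorem}\label{thm:linear}
Let $h=0$ and let the link be stable. There is $c_0>0$ such that $\Gamma^a_p(N)\ge c_0N$ for all large $N$ and all $p\in[1,\infty]$.
\end{theorem}

\begin{IEEEproof}
Take $a_0\equiv1$, so that $s_0=t^2/2$. The states $x_i=(s_i,v_i,a_i)$ satisfy $\norm{\dot x_i}\le K(\norm{x_i}+\norm{x_{i-1}})$ for some $K>0$. Hence
\[
\norm{x_i(t)}\le K\int_0^te^{K(t-s)}\norm{x_{i-1}(s)}\,ds,
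\]
and induction gives $\norm{x_i(t)}\le C2^{-i}e^{3Kt}$. Thus $|s_N|\le C$ on $[0,T]$ for $T=N\ln2/(3K)$. Link stability gives $\norm{\zeta_i}_{p,T}\le C\norm{a_{i-1}}_{p,T}$. Since $s_0-s_N=\sum_{i=1}^N\zeta_i$, H\"older's inequality yields
\begin{align*}
T^2/6-C&\le T^{-1/p}\norm{s_0-s_N}_{p,T}\\
&\le CN\max\{1,\Gamma^a_p(N)\}.
\end{align*}
The left side has order $N^2$, which proves the claim.
\end{IEEEproof}

\section{Stability Analysis}\label{sec:stab}

Throughout this section $k_3=0$. We first pass from the platoon to a three-dimensional system with a complex parameter, and then design that system for $h>0$ and for $h=0$.

\subsection{Propagation Kernels}
Let $\Phi_z(t,s)=\sum_{n\ge0}G_n(t,s)z^n$ be the transition matrix of $F+zbc\T$. It is entire in $z$. Comparing coefficients gives $\partial_tG_n=FG_n+bc\T G_{n-1}$, with $G_{-1}=0$. Hence $G_{i-j}$ is the $(i,j)$ block of the transition matrix of \eqref{eq:chain}.

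Call $\Omega(n,t)\ge0$ an \emph{envelope} if $\Omega(0,\cdot)$ decays exponentially and
\[
\sup_{t\ge0}\sum_{n\ge0}\Omega(n,t)<\infty,\qquad
\sup_{n\ge0}\int_0^\infty\Omega(n,t)\,dt<\infty.
\]
If $\norm{G_n(t,s)}\le\Omega(n,t-s)$ for an envelope $\Omega$, then variation of constants and Young's inequality give uniform string stability.

Envelopes come from the following contour estimate, of a kind familiar from difference schemes \cite{Thomee}.

\begin{lemma}\label{lem:kernel}
For all $\alpha_1,\alpha_2,\alpha_3,\eta_0>0$ there is an envelope $\Omega$ with the following property. Let $t\ge0$, let $Q(z)=\sum Q_nz^n$ be analytic near $|z|\le e^{\eta_0}$, and suppose
\begin{equation}\label{eq:symbol}
\norm{Q(e^{\eta+\ii\theta})}\le\exp\big(t(\alpha_1\eta+\alpha_2\eta^2-\alpha_3\theta^2)\big)
\end{equation}
for $|\eta|\le\eta_0$ and $|\theta|\le\pi$. Then $\norm{Q_n}\le\Omega(n,t)$.
\end{lemma}

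\begin{IEEEproof}
Put $d=n-\alpha_1t$, $L=1+n+\alpha_1t$ and $\kappa=\min\{\eta_0,\alpha_1/(2\alpha_2)\}$. Cauchy's formula on $|z|=e^\eta$ with $\eta=\kappa d/L$ gives
\[
\norm{Q_n}\le\Omega(n,t):=C(1+t)^{-1/2}e^{-\kappa d^2/(2L)}.
\]
This decays exponentially for $n=0$. Since $L\le1+2\alpha_1t+|d|$, the exponential factor has sum $O(\sqrt{1+t})$ over $n$. Since $L\le1+2n+|d|$, it has integral $O(\sqrt{1+n})$ over $t$. This bounds the integral of $\Omega$ over $\alpha_1t\ge n/2$. The remaining interval has length $O(n)$, and $\Omega$ is exponentially small in $n$ on it.
\end{IEEEproof}

Write $\eps=1-z$. For $\eps\ne0$, the system $\dot y=(F+zbc\T)y$ of either form is related by a constant similarity to
\begin{equation}\label{eq:position}
\dot s=v,\quad\dot v=a,\quad\tau\dot a=-a-k_1(\eps s+hv)-k_2\eps v.
\end{equation}
The similarities are given by $g=-\eps s$, $\zeta=-\eps s-hv$ and $\Delta v=-\eps v$. For periodic coefficients, the three monodromy matrices therefore have the same characteristic polynomial. By continuity this also holds at $\eps=0$.

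\subsection{Arbitrarily Small Positive Headway}
Rescale time so that $h=1$, and put $\gamma=1/\tau$. In the coordinates $(s,\,v+\eps s,\,a+\eps v)$, the matrix of \eqref{eq:position} is $A+\upsilon_1B_1+\upsilon_2B_2$. Here $\upsilon_1=-\gamma k_1$ and $\upsilon_2=\gamma(1-k_2)$ are free, and
\begin{align*}
B_1&=E_{32},\qquad B_2=\eps E_{32}-\eps^2E_{31},\\
A&=-\eps E_{11}+E_{12}+E_{23}+(\eps-\gamma)E_{33}-\eps B_2.
\end{align*}

The gains cannot depend on $\eps$. The next lemma shows that switching them can nevertheless shape the dependence on $\eps$ almost freely.

\begin{lemma}\label{lem:lie}
Fix $\gamma,\Delta>0$ and a real polynomial $f(\eps)=-\eps+O(\eps^2)$. Let
\[
X=\diag\big(f,\,-\tfrac12(\gamma+f),\,-\tfrac12(\gamma+f)\big).
\]
Then $e^{\Delta X}$ is a limit, uniformly on $|\eps|\le3$, of transition matrices over time $\Delta$ generated by real piecewise-constant $\upsilon_1,\upsilon_2$ with finitely many switches.
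\end{lemma}

\begin{IEEEproof}
Work in the Banach algebra of continuous $3\times3$ matrix functions on $|\eps|\le3$. Let $\mathcal S$ be the closed semigroup generated by $\exp(t(A+\upsilon_1B_1+\upsilon_2B_2))$, with $t\ge0$ and $\upsilon_1,\upsilon_2\in\R$. Following \cite{JK}, put
\[
\cW=\{Y:e^{tY}\in\mathcal S\text{ for all }t\ge0\},\qquad\cE=\cW\cap(-\cW).
\]
The Lie product formula makes $\cW$ a closed convex cone. It is invariant under conjugation by $e^Y$ for $Y\in\cE$. Differentiating this conjugation shows that the closed real subspace $\cE$ is a Lie algebra. Also, if $Y_0+uY_1\in\cW$ for all real $u\ne0$, then dividing by $|u|$ and letting $u\to\pm\infty$ gives $Y_1\in\cE$. In particular, $B_1,B_2\in\cE$.

\emph{Step 1.} Every real combination $B$ of $B_1$ and $B_2$ has $B^2=0$, so
\begin{equation}\label{eq:conj}
e^{uB}Ae^{-uB}=A+u[B,A]-u^2BAB\in\cW.
\end{equation}
Hence $-BAB\in\cW$. For $B=B_2+rB_1$ we have $BAB=(\eps+r)B$. Adding $rB\in\cE$ gives $-\eps B_2-r\eps B_1\in\cW$ for all real $r$. Thus $\eps E_{32}\in\cE$, and subtracting $B_2$ gives $\eps^2E_{31}\in\cE$.

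For $B=B_1$ we have $BAB=B_1\in\cE$, so \eqref{eq:conj} gives
\[
[B_1,A]=E_{33}-E_{22}-(\eps-\gamma)E_{32}\in\cE.
\]
Therefore $D:=E_{33}-E_{22}\in\cE$.

\emph{Step 2.} As $u\to\infty$, $e^{-2u}e^{-uD}Ae^{uD}\to E_{23}$. So $E_{23}\in\cW$ and $J:=E_{23}-E_{32}\in\cW$. Since $e^{tJ}$ is periodic, $J\in\cE$, and hence $E_{23}\in\cE$. Now use
\begin{align*}
[\eps^nE_{32},E_{23}]&=\eps^nD,&[\eps D,\eps^nE_{32}]&=2\eps^{n+1}E_{32},\\
[E_{23},\eps^nE_{31}]&=\eps^nE_{21},&[\eps D,\eps^nE_{31}]&=\eps^{n+1}E_{31}.
\end{align*}
For every real polynomial $P(\eps)$, it follows that $\cE$ contains $PE_{32}$, $PD$, $\eps^2PE_{31}$ and $\eps^2PE_{21}$.

\emph{Step 3.} Subtracting elements of $\cE$ from $A$ gives $A_1+E_{12}\in\cW$, where
\[
A_1=\diag\big(-\eps,\,\tfrac12(\eps-\gamma),\,\tfrac12(\eps-\gamma)\big).
\]
Conjugations by $e^{uD}$ and by $e^{\pi J}$ fix $A_1$ and multiply $E_{12}$ by $e^u$ and by $-1$, respectively. Hence $E_{12}\in\cE$ and $A_1\in\cW$. Consequently $\cE$ contains
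\[
[E_{12},\eps^2PE_{21}]-\tfrac12\eps^2PD=\eps^2P\diag(1,-\tfrac12,-\tfrac12).
\]
Adding this to $A_1$, with $\eps^2P=f+\eps$, proves $X\in\cW$.

\emph{Step 4.} A transition of duration $t$ has determinant $e^{-\gamma t}$, and $\operatorname{tr}X=-\gamma$. For $\Delta'<\Delta$, the transitions that approximate $e^{\Delta'X}$ therefore have durations tending to $\Delta'$. Extend them to duration $\Delta$ with $\upsilon_1=\upsilon_2=0$, and let $\Delta'\to\Delta$.
\end{IEEEproof}

The trace $-\gamma$, which produced Theorem~\ref{thm:unit}, is still fixed. We get around it by choosing an $f$ that has slope $-1$ at $\eps=0$ but is small on the whole circle $|z|=1$.

\begin{theorem}\label{thm:positive}
Let $h>0$ and let Assumption~\ref{as:periodic} hold. There are $T_0$-periodic piecewise-constant gains $k_1,k_2$, with finitely many switches per period and $k_3=0$, for which both forms are uniformly string stable. This persists under sufficiently small changes of the gains, lags and dwell times that are common to the fleet and repeated in every period.
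\end{theorem}

\begin{IEEEproof}
In the rescaled time, choose an integer $M>2\max\tau$ and set
\[
f=\frac1M\Big[\Big(\frac{1+z}{2}\Big)^{2M}-1\Big]=-\eps+O(\eps^2).
\]
Apply Lemma~\ref{lem:lie} on each interval of constant lag. We obtain monodromy matrices $\Psi$ arbitrarily close, on $|\eps|\le3$, to
\[
\Psi_*=\diag\big(e^{T_0f},\,e^{-T_0(\avg\gamma+f)/2},\,e^{-T_0(\avg\gamma+f)/2}\big).
\]
On $|z|=1$ we have $|f|\le2/M<\avg\gamma$, and $\operatorname{Re}f<0$ unless $z=1$. Near $z=1$,
\[
f=\ln z+\tfrac14(2M+1)(\ln z)^2+O(|\ln z|^3).
\]

On a fixed small disc about $z=1$, every $\Psi$ close to $\Psi_*$ has a simple analytic eigenvalue $m(z)$ close to $e^{T_0f}$. Its other eigenvalues stay in a compact subset of the open unit disc. The eigenvalue $m(z)$ is real for real $z$. Every monodromy fixes $e_1$ at $\eps=0$, so $m(1)=1$ exactly. Cauchy's estimates now give
\[
\ln m=\alpha_1\ln z+\beta(\ln z)^2+O(|\ln z|^3),
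\]
where $\alpha_1,\beta>0$ are bounded away from zero and the remainder is uniform in $\Psi$. Hence there is $\theta_0>0$, independent of $\Psi$, such that
\begin{equation}\label{eq:slow}
\ln|m(e^{\eta+\ii\theta})|\le\alpha_1\eta+\tfrac32\beta\eta^2-\tfrac12\beta\theta^2
\end{equation}
for $|\eta|,|\theta|\le\theta_0$. Fix $\Psi$ so close to $\Psi_*$ that its spectral radius is also below one on the arc $\eta=0$, $\theta_0\le|\theta|\le\pi$.

Let $\tilde\Psi$ be the monodromy of either form. It has the same eigenvalues as $\Psi$. By compactness and the resolvent formula, there are $r<1$ and $\eta_0\in(0,\theta_0]$ with the following property for $|\eta|\le\eta_0$:
\[
\norm{\tilde\Psi^n}\le
\begin{cases}
C(|m|^n+r^n),&|\theta|\le\theta_0,\\
Cr^n,&\theta_0\le|\theta|\le\pi.
\end{cases}
\]
Decrease $\eta_0$ and choose $\alpha_3\in(0,\beta/2]$ so that $\alpha_1\eta_0+\alpha_3\pi^2\le-\ln r$. By \eqref{eq:slow}, $\tilde\Psi^n/C$ then satisfies \eqref{eq:symbol} with $t=n$ and $\alpha_2=3\beta/2$.

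The matrix $\Phi_z(t,s)$ is $\tilde\Psi^n$ between two bounded factors, where $|n-(t-s)/T_0|\le2$. Lemma~\ref{lem:kernel} therefore supplies an envelope for $G_n$. The argument applies to every monodromy in an open neighborhood of $\Psi_*$, which proves the last assertion.
\end{IEEEproof}

\subsection{Zero Headway}
Now let $h=0$ and $k_j=\mu\kappa_j(t)$ for $j=1,2$, where the $\kappa_j$ are bounded and $T_0$-periodic and $\mu>0$ is small. Define
\[
q(t)=\int_t^\infty\exp\Big(-\int_t^s\frac{du}{\tau(u)}\Big)ds.
\]
Then $q$ is periodic, $\dot q=q/\tau-1$ and $\min\tau\le q\le\max\tau$. Call $\kappa_1$ \emph{balanced} if $\avg{q\kappa_1/\tau}=0$. For a constant lag this means that $\kappa_1$ has zero mean.

The periodic solution $\alpha$ of $\tau\dot\alpha+\alpha=\kappa_1$ satisfies $\frac{d}{dt}(q\alpha)=q\kappa_1/\tau-\alpha$. For balanced $\kappa_1$ it therefore has zero mean, and $\alpha=\dot\phi$ for a periodic $\phi$ with $\avg\phi=0$. Put
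\begin{equation}\label{eq:Lambda}
\chi=\phi+q\dot\phi,\quad\psi=\frac{q\kappa_2}{\tau}-\chi,\quad
\Lambda=\begin{bmatrix}0&1\\\avg{\psi\phi}&\avg\psi\end{bmatrix}.
\end{equation}

The next lemma is an averaging result whose error is uniform in both time and vehicle index.

\begin{lemma}\label{lem:avg}
Let $\kappa_1$ be balanced, and let $\Lambda$ have eigenvalues $\beta_1>\beta_2>0$ with spectral projections $\Pi_1,\Pi_2$. For all small $\mu$, the kernels $G_n$ of the velocity form have an envelope. Moreover, the map $v_0\mapsto v_i$ differs from
\begin{equation}\label{eq:main}
v_0\mapsto\sum_{j=1}^2\frac1{\beta_j}\begin{bmatrix}\phi&1\end{bmatrix}\Pi_j\,
H_j^{\,i}\Big(\begin{bmatrix}1\\\psi\end{bmatrix}v_0\Big)
\end{equation}
by at most $C\mu$ in every induced $\mathcal L_p$ norm. Here $H_j$ is the filter $\mu\beta_j/(s+\mu\beta_j)$, and $C$ is independent of $i$ and $\mu$.
\end{lemma}

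\begin{IEEEproof}
Use the invertible periodic coordinates
\[
x=\big(\mu g,\ v-\chi\mu g+qa,\ a-\dot\phi\mu g\big).
\]
Since $\dot\chi=q\kappa_1/\tau$, the chain with $f_i=0$ becomes
\[
\dot x_i=-E_{33}x_i/\tau+\mu\hat b\,(v_{i-1}-v_i),\qquad v_i=\hat c\T x_i,
\]
where $\hat b=(1,\psi,\kappa_2/\tau-\dot\phi)\T$ and $\hat c=(\phi,1,-q)\T$. In these coordinates, $\Phi_z$ is the transition matrix of $-E_{33}/\tau-\lambda\hat b\hat c\T$, which depends on $(\mu,z)$ only through $\lambda=\mu(1-z)$. All constants below are independent of $\mu$.

\emph{Step 1: Floquet decomposition.} The monodromy $\Psi(\lambda)$ is entire, and $\Psi(0)=\diag(1,1,e^{-T_0\bar\gamma})$ with $\bar\gamma=\avg{1/\tau}$. The upper left $2\times2$ block of $\Psi'(0)$ is $-T_0\Lambda$. An analytic similarity $I+O(\lambda)$ separates the third eigenvalue from the other two. The remaining block is $I-\lambda T_0(\Lambda+O(\lambda))$, because a commutator with $\Psi(0)$ has zero upper left block. As $\Lambda$ has simple eigenvalues, this block is analytically diagonalizable near $\lambda=0$. Thus
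\[
\Psi=\sum_{j=1}^3e^{-T_0\nu_j(\lambda)}\hat\Pi_j(\lambda)
\]
with analytic complementary projections $\hat\Pi_j$ and $\nu_3=\bar\gamma+O(\lambda)$. For $j=1,2$ we have $\nu_j=\beta_j\lambda+O(\lambda^2)$ and $\hat\Pi_j(0)=\diag(\Pi_j,0)$.

It follows that $\Phi_z(t,s)=\sum_je^{-\nu_j(t-s)}P_j$, where
\[
P_j=e^{\nu_j(t-s)}\Phi_z(t,0)\hat\Pi_j\Phi_z(s,0)^{-1}.
\]
Each $P_j$ is analytic in $\lambda$ and periodic in $t$ and in $s$ separately. It is therefore uniformly bounded, and $P_j=\hat\Pi_j(0)+O(\lambda)$ uniformly for $j=1,2$. For small $\mu$ the decomposition is valid near the whole disc $|z|\le e$.

\emph{Step 2: kernel estimate.} Let $z=e^{\eta+\ii\theta}$ with $|\eta|\le1$, and put $t'=\mu(t-s)$ and $c_1=2/(e\pi^2)$. Then
\[
\operatorname{Re}(z-1)\le\eta+\eta^2-c_1\theta^2,\quad|z-1|^2\le C(\eta^2+\theta^2).
\]
For $j=1,2$, the exponent $-\nu_j(t-s)$ differs from $\beta_j(z-1)t'$ by at most $C\mu(\eta^2+\theta^2)t'$. Apply the inequality $e^{\vartheta u}-1\le\vartheta e^u$, valid for $0\le\vartheta\le1$ and $u\ge0$, with $u=c_1\beta_j(\eta^2+\theta^2)t'/2$ and $\vartheta=O(\mu)$. This gives
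\begin{multline*}
\norm{e^{-\nu_j(t-s)}P_j-e^{\beta_j(z-1)t'}\hat\Pi_j(0)}\\
\le C\mu\exp\big(\beta_jt'(\eta+2\eta^2-c_1\theta^2/2)\big).
\end{multline*}
The third term is at most $Ce^{-\bar\gamma(t-s)/2}$ on $|z|\le e$. By Lemma~\ref{lem:kernel} and Cauchy's estimate,
\begin{align*}
G_n&=\sum_{j=1}^2e^{-\beta_jt'}\frac{(\beta_jt')^n}{n!}\hat\Pi_j(0)+R_n,\\
\norm{R_n}&\le C\mu\,\Omega(n,t')+Ce^{-n-\bar\gamma(t-s)/2},
\end{align*}
where the envelope $\Omega$ is independent of $\mu$. The Poisson terms are envelopes too, which proves the first claim.

The map $v_0\mapsto v_i$ has kernel $\mu\hat c(t)\T G_{i-1}(t,s)\hat b(s)$. The Poisson terms give exactly \eqref{eq:main}. The bound on $R_n$ has integral at most $C$ over $t-s$, so the remainder has norm at most $C\mu$.
\end{IEEEproof}

Two explicit schedules meet the hypotheses of Lemma~\ref{lem:avg}. The first uses only gains indexed by the powertrain mode, as in \cite{EY}.

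\begin{theorem}\label{thm:zero}
Let $h=0$, $k_3=0$, and let Assumption~\ref{as:periodic} hold.
\begin{enumerate}
\item[(a)] If the cycle visits at least two modes and $\max\tau<3\min\tau$, then some mode-dependent $k_1$ and constant $k_2$ make the velocity form uniformly string stable.
\item[(b)] For any lags and every $\delta>0$, some periodic piecewise-smooth gains make the velocity form uniformly string stable with $\sup_N\Gamma^v_2(N)\le1+\delta$.
\end{enumerate}
Both designs satisfy $\Gamma^a_p(N)\le CN$ for all $p\in[1,\infty]$.
\end{theorem}

\begin{IEEEproof}
(a) Balance is one linear condition on at least two gain values, so a nonzero balanced mode-dependent $\kappa_1$ exists. Then $\phi\not\equiv0$. Choose the sign of $\kappa_1$ so that $\avg\chi\ge0$, and set $\kappa_2\equiv k$. Integration by parts with $q/\tau=1+\dot q$ gives
\begin{align*}
\operatorname{tr}\Lambda&=k-\avg\chi,\qquad\det\Lambda=k\avg\chi+\avg{\chi\phi},\\
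\avg{\chi\phi}&=\tfrac12\avg{(3-q/\tau)\phi^2}>0.
\end{align*}
For large $k$ the trace, determinant and discriminant are positive, so Lemma~\ref{lem:avg} applies.

(b) Take $\rho\in(0,1)$, $k=\rho+1/\rho$ and
\begin{equation}\label{eq:design}
\phi=\sqrt2\sin\frac{2\pi t}{T_0},\quad\kappa_1=\tau\ddot\phi+\dot\phi,\quad\kappa_2=\tau\Big(\frac kq+\dot\phi\Big).
\end{equation}
Then $\kappa_1$ is balanced and $\psi=k-\phi$, so $\beta_1=1/\rho$ and $\beta_2=\rho$. With $j'=3-j$, the projections are
\[
\Pi_j=\frac1{\beta_j-\beta_{j'}}\begin{bmatrix}1\\\beta_j\end{bmatrix}\begin{bmatrix}-\beta_{j'}&1\end{bmatrix}.
\]
Substitution turns \eqref{eq:main} into $v_0\mapsto\bm\phi\T\mathcal H_i(\bm\phi v_0)$, where $\bm\phi=(1,\phi)\T$ and
\[
\mathcal H_i=U\diag(H_1^{\,i},H_2^{\,i})U^{-1},\qquad U=\begin{bmatrix}1&\rho\\\rho&1\end{bmatrix}.
\]
For all $i\ge1$ we have $\norm{\mathcal H_i(\ii\omega)}\le\frac{1+\rho}{1-\rho}|H_1(\ii\omega)|$.

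Work on $\mathcal L_2(\R)$, and let $\mathcal P$ project onto the band $|\omega|\le\pi/T_0$. Then $\norm{\mathcal H_i-\mathcal P\mathcal H_i\mathcal P}\le C\mu$. The matrix $\bm\phi\bm\phi\T-I$ contains only the frequencies $\pm2\pi/T_0$ and $\pm4\pi/T_0$. The Fourier transform of a product of two functions in the band vanishes at these frequencies. Hence $\norm{\bm\phi\T\mathcal Py}_2=\norm{\mathcal Py}_2$, and $V=\bm\phi\T\mathcal P$ has norm one. The map $v_0\mapsto v_i$ is within $C\mu$ of a restriction of $V\mathcal H_iV^*$, so
\[
\sup_N\Gamma^v_2(N)\le\frac{1+\rho}{1-\rho}+C\mu.
\]
Choose $\rho$ small and then $\mu$ small.

Finally, since $h=0$, the states $(g_i,v_i-v_0,a_i)$ obey the velocity form with zero leader input and the forcing $-e_2a_0$ at every follower. The envelope bounds each of the $i$ contributions to $a_i$ by $C\norm{a_0}_p$.
\end{IEEEproof}

By Theorem~\ref{thm:unit}, $\delta=0$ is impossible in part (b). By Theorem~\ref{thm:linear}, the order $N$ is optimal.

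\begin{remark}
For a constant lag, part (a) covers the law
\[
u_i=\pm\mu\zeta_i+\mu k\,\Delta v_i,
\]
with the sign reversed at equal intervals of any prescribed length, $k$ large and then $\mu$ small. Each vehicle oscillates with an amplitude proportional to its own spacing error. Its follower senses the oscillation in the gap, and the common switching demodulates it. The motion thus carries the two-hop information that serial consensus needs.
\end{remark}

The thresholds announced in the introduction now follow.

\begin{corollary}
Let $\tau$ be constant and $k_3=0$. Among gains that satisfy Assumption~\ref{as:bounded} and stabilize the link, the feasible headways are exactly those in Table~\ref{tab:main}. Periodic gains suffice in the last column.
\end{corollary}

\begin{IEEEproof}
The first row is Theorem~\ref{thm:unit}. For constant gains, the gain to vehicle $i$ is $\norm H_\infty^i$, so the three requirements coincide. The other two entries follow from Theorems~\ref{thm:linear}, \ref{thm:positive} and~\ref{thm:zero}.
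\end{IEEEproof}

\section{Example and Limitations}\label{sec:ex}

\subsection{A Three-Mode Powertrain}
The numerical study in \cite{EY} uses $h=1.2$~s and cycles through the lags $0.3$, $0.5$ and $0.7$~s with equal dwell times. Its acceleration gains are $0.44$, $0.50$ and $0.70$. With these data, Theorem~\ref{thm:unit} excludes link-wise non-amplification for $h\le0.43$~s, however $k_1$ and $k_2$ are scheduled. Without acceleration feedback, it excludes $h<63/71\approx0.887$~s.

For the same powertrain and no acceleration feedback, Theorem~\ref{thm:positive} gives a uniform acceleration gain at every $h>0$. Since $0.7<3\cdot0.3$, Theorem~\ref{thm:zero}(a) gives a uniform velocity gain at $h=0$ with just one gain vector per mode. Balance forces $k_1<0$ in some mode. That frozen mode is unstable, which puts the design outside the certificates of \cite{EY}.

\subsection{Limitations}
The constructions establish feasibility and have not been tuned or simulated. Lemma~\ref{lem:lie} gives no bound on the gains or on the number of switches. Theorem~\ref{thm:positive} is a statement about the static two-gain law, since a large $k_3$ also permits any $h>0$.

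Theorem~\ref{thm:zero} uses exact balance, and the admissible range of $\mu$ is not computed. Its bound on the gap errors is of order $1/\mu$. It therefore does not show that a small standstill distance is safe.

\section{Conclusion}\label{sec:concl}
For identical vehicles with constant lag and memoryless linear feedback of spacing error and relative velocity, the headway $2\tau$ is the exact price of link-wise non-amplification, even with arbitrary bounded gain variation. If any gain above one is tolerated for the whole platoon, synchronous periodic gains reduce the minimum headway for velocity propagation to zero. A length-independent acceleration gain is achievable exactly at positive headway. Open problems include the smallest gain magnitude needed at a given $h>0$, and the effect of clock offsets and unequal lags on the two constructions.

\end{document}
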